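# A Telescoping Proof for Infinite Multiview Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Vandermeulen (2023) showed that every almost everywhere continuous probability density is a countable mixture of products of smooth, Lipschitz continuous univariate densities. This note derives that theorem from one telescoping identity. The components do not depend on the target density, the weights are explicit, and the series converges to the density at every point of continuity. The same identity determines exactly which densities admit such a mixture. Self-contained proofs of the accompanying finite sample bounds and rates are also given, with the original constants.

## 1. Introduction

A *multiview model* is a probability density function (pdf) on $\mathbb R^d$ of the form
$$p(x)=\sum_{i=1}^k w_i\prod_{j=1}^d p_{i,j}(x_j),$$
where $w$ is a probability vector and the $p_{i,j}$ are univariate pdfs. On the unit cube, such a model with Lipschitz marginals can be estimated in $L^1$ at rate $\tilde O(n^{-1/3})$ in any dimension (Vandermeulen and Ledent, 2021). To reach general densities, Vandermeulen (2023) allowed $k=\infty$ and recorded the weights and Lipschitz constants in a *non-negative Lipschitz spectrum* (NL-spectrum). The main theorem of that work, its Theorem 2, says that every almost everywhere (a.e.) continuous pdf has a smooth NL-spectrum.

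The original proof has four stages:

1. Bump functions are fitted under boxes, by induction on the dimension.
2. Lebesgue's criterion for Riemann integrability is used to fit boxes under a bounded, compactly supported function.
3. The approximation is repeated on an infinite sequence of remainders.
4. A general pdf is cut up in space and in height to reduce it to the previous case.

The proof given here needs none of these stages. It rests on the fact that a pointwise product of separable functions is separable. Multiplying finer and finer smooth partitions of unity therefore gives a *nested* sequence of separable partitions of unity. The lower sums of $p$ along this sequence increase to $p$, and their increments are the required mixture components.

### 1.1. Related Work

The closest work is Vandermeulen (2023), and no other proof of its theorem appears to have been published. Exact product decompositions with less regularity are older. Kendall and Montana (2002) describe one for continuous transition densities. Li and El Gamal (2017) obtain mixtures of uniform densities on cubes by tiling the region under the graph of a pdf.

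Telescoping infima over nested sets is a classical device. For example, it underlies decompositions of the kind introduced by Kalikow (1990); see Galves et al. (2013). Refining partitions of unity by multiplication is also standard. The contribution here is to combine the two, so that smoothness, separability and non-negativity all hold by construction.

No new method is claimed for the estimator results. They use the minimum distance estimate of Yatracos (1985), as presented by Devroye and Lugosi (2001) and applied to low-rank histograms by Vandermeulen and Ledent (2021). The bias bound is a shortened form of the one in Vandermeulen (2023).

## 2. Results

The results are stated here and proven in Section 3. *Smooth* means $C^\infty$, and $\operatorname{Lip}(f)$ is the least Lipschitz constant of $f$. Integrals and null sets refer to Lebesgue measure, and logarithms are natural. Appendix A collects the remaining notation.

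### 2.1. The Non-negative Lipschitz Spectrum

**Definition 1 (Vandermeulen, 2023).** A pair of sequences $(w,L)$ is an *NL-spectrum* of a pdf $p$ on $\mathbb R^d$ if $w_i\ge0$, $w_1>0$, $\sum_iw_i=1$, and
$$p(x)=\sum_{i=1}^\infty w_i\prod_{j=1}^d p_{i,j}(x_j)\quad\text{a.e.}\tag{1}$$
for some univariate pdfs $p_{i,j}$ with Lipschitz constant $L_i$. The spectrum is *smooth* if every $p_{i,j}$ is smooth.

As in the original proof, this is read as $\operatorname{Lip}(p_{i,j})\le L_i$. Remark 6 shows that equality can also be arranged.

**Theorem 2 (Vandermeulen, 2023, Theorem 2).** *Every a.e. continuous pdf on $\mathbb R^d$ has a smooth NL-spectrum.*

The new proof also gives the exact range of the definition.

**Corollary 3.** *For a pdf $p$ the following are equivalent:*

1. *$p$ has an NL-spectrum;*
2. *$p$ has a smooth NL-spectrum;*
3. *$p$ agrees a.e. with a lower semicontinuous function $\mathbb R^d\to[0,\infty]$.*

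### 2.2. Nonparametric Estimator Results

Write $\mathcal D_d$ for the pdfs supported in $[0,1]^d$. An estimator is a function of an i.i.d. sample $X_1,\dots,X_n$ from $p$. For positive integers $d,b,k,n$ and $0<\delta\le1$, put
$$R=7\sqrt{\frac{2bdk\log(4bdkn)}{n}}+7\sqrt{\frac{\log(3/\delta)}{2n}}.$$

**Theorem 4 (Vandermeulen, 2023, Theorem 3).** *For all $d,b,k,n$ there is an estimator $V_n\in\mathcal D_d$ with the following property. If $p\in\mathcal D_d$ has NL-spectrum $(w,L)$ and $0<\delta\le 1$, then*
$$P\left(\|p-V_n\|_1>\frac{\sqrt3\,d}{2b}\sum_{i\le k}w_iL_i+6\sum_{i>k}w_i+R\right)<\delta.$$

Let $W$ be a sequence decreasing to zero and let $\tilde L$ be non-decreasing. The *NL-class* $\mathfrak V(W,\tilde L)$ consists of the pdfs with an NL-spectrum such that $\sum_{i>k}w_i\le W_k$ and $L_k\le\tilde L_k$ for every $k$.

**Corollary 5 (Vandermeulen, 2023, Theorem 5 and Proposition 6).**

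*(a) For $p\in\mathcal D_d\cap\mathfrak V(W,\tilde L)$, Theorem 4 holds with its two sums replaced by $\tilde L_k$ and $W_k$.*

*(b) For any $\alpha,\beta>0$ there are estimators with $\|p-V_n\|_1\to0$ in probability for every $p\in\mathcal D_d$, and with*
$$\|p-V_n\|_1=O_P\!\left(n^{-\alpha/(3\alpha+\beta+1)}\sqrt{\log n}\right)$$
*whenever $p\in\mathcal D_d\cap\mathfrak V(W,\tilde L)$, $W_k=O(k^{-\alpha})$ and $\tilde L_k=O(k^\beta)$.*

## 3. Proofs

The first subsection proves the decomposition. The second treats the estimators and is not needed for the first.

### 3.1. Proof of the Decomposition

Fix a smooth $\psi\ge0$ on $\mathbb R$ that vanishes outside $(-1,1)$ and satisfies $\sum_{z\in\mathbb Z}\psi(t-z)=1$ for all $t$. One can take $\psi(t)=F(t+1)-F(t)$, where $F$ is smooth, non-decreasing, $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

**Proof of Theorem 2.** After replacing $p$ by $\max(p,0)$, assume $p\ge0$ everywhere. For a word $v=(z_1,\dots,z_n)$ of length $|v|=n\ge1$ with letters $z_\ell\in\mathbb Z^d$, define
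$$\varphi_v(x)=\prod_{j=1}^d\left[\,\prod_{\ell=1}^n\psi(\ell x_j-z_{\ell,j})\right],\qquad m_v=\inf\{p(y):\varphi_v(y)>0\}.\tag{2}$$
Words with $\varphi_v\equiv0$ are omitted. For the empty word put $\varphi_\emptyset=1$ and $m_\emptyset=0$. Let $v^-$ be $v$ without its last letter. Since $\{\varphi_v>0\}\subseteq\{\varphi_{v^-}>0\}$, one has $m_v\ge m_{v^-}$.

Summing over the last letter gives $\sum_{v:\,v^-=u}\varphi_v=\varphi_u$, and hence $\sum_{|v|=n}\varphi_v=1$. At each point these sums have finitely many non-zero terms. The lower sums $S_n=\sum_{|v|=n}m_v\varphi_v$ therefore satisfy
$$S_0=0,\qquad S_n-S_{n-1}=\sum_{|v|=n}(m_v-m_{v^-})\,\varphi_v.\tag{3}$$

The value $S_n(x)$ is a convex combination of those $m_v$ with $|v|=n$ and $\varphi_v(x)>0$. For such $v$ the set $\{\varphi_v>0\}$ contains $x$, and the factors with $\ell=n$ confine it to a cube of side $2/n$. Thus
$$\inf_{\|y-x\|_\infty\le2/n}p(y)\le S_n(x)\le p(x).\tag{4}$$
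If $p$ is continuous at $x$, then $S_n(x)\to p(x)$, and summing (3) over $n$ yields
$$p(x)=\sum_{v\ne\emptyset}(m_v-m_{v^-})\,\varphi_v(x).\tag{5}$$

It remains to normalize. Each bracket in (2) is a non-zero, non-negative, smooth, compactly supported function of one variable. Dividing it by its integral gives a smooth Lipschitz pdf $p_{v,j}$. Set
$$w_v=(m_v-m_{v^-})\int\varphi_v\ \ge 0,\qquad L_v=\max_j\operatorname{Lip}(p_{v,j}).$$
Identity (5) holds a.e. and has non-negative terms, so integrating it gives $\sum_vw_v=1$. List the countably many words, starting with one of positive weight. Then (5) is (1). ∎

**Proof of Corollary 3.** In the proof above, continuity at $x$ was used only to make the left side of (4) tend to $p(x)$. That is the definition of lower semicontinuity at $x$. Infinite values of $p$ do no harm: each $m_v$ is finite, because $p$ is finite a.e. and $\{\varphi_v>0\}$ is open and non-empty. So statement 3 implies statement 2, which trivially implies statement 1.

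Given statement 1, the partial sums of (1) are continuous and increasing. Their pointwise limit is lower semicontinuous and equals $p$ a.e. ∎

**Remark 6.** Theorem 2 remains true if Definition 1 is taken to require $\operatorname{Lip}(p_{i,j})=L_i$ exactly. Suppose $f=p_{v,j}$ has $\operatorname{Lip}(f)<L_v$. Choose $a$ with $f(a)>0$ and let
$$g(t)=\frac{f(a)}{2\|\psi'\|_\infty}\,\psi'\!\left(\frac{t-a}{h}\right).$$
Then $\int g=0$, and for small $h>0$ one has $|g|\le f$ and $\operatorname{Lip}(g)>2L_v$. So $f+sg$ is a smooth pdf for $|s|\le1$. Its least Lipschitz constant is continuous in $s$, below $L_v$ at $s=0$, and above $L_v$ at $s=\pm1$. It therefore equals $L_v$ at some $s_-<0$ and some $s_+>0$. Write each such $f$ as a convex combination of $f+s_-g$ and $f+s_+g$, and multiply out.

### 3.2. Proofs of Estimator Bounds and Rates

A *histogram* here is a pdf on $[0,1]$ that is constant on each of $b$ equal bins. Let $\mathcal H^k_{d,b}$ be the set of mixtures of $k$ products of $d$ histograms. For univariate pdfs $f_j,h_j$, exchanging one factor at a time gives
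$$\|f_1\otimes\dots\otimes f_d-h_1\otimes\dots\otimes h_d\|_1\le\sum_{j=1}^d\|f_j-h_j\|_1.\tag{6}$$

The first lemma is Proposition 2.1 of Vandermeulen and Ledent (2021), proven here directly.

**Lemma 7.** *There is an estimator $V_n\in\mathcal H^k_{d,b}$ such that, for all $p\in\mathcal D_d$ and $0<\delta\le1$,*
$$P\Big(\|p-V_n\|_1>3\inf_{h\in\mathcal H^k_{d,b}}\|p-h\|_1+R\Big)<\delta.$$

**Proof of Lemma 7.** Let $D=bdk$. If $D>n$ then $R>2$ and any estimator works, so assume $D\le n$.

Let $G\subset\mathcal H^k_{d,b}$ consist of the mixtures whose weights and univariate bin masses are multiples of $1/n$. There are $(k-1)+kd(b-1)\le D$ free parameters, so $|G|\le(n+1)^D$. In a probability vector of length $r$, round down all entries but the last and adjust the last. This moves the vector by at most $2(r-1)/n$ in $\ell^1$. By (6), every element of $\mathcal H^k_{d,b}$ is therefore within $2\big((k-1)+d(b-1)\big)/n\le2D/n$ of $G$.

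Identify pdfs with measures and let $\mu_n$ be the empirical measure. For a signed measure $\nu$ put
$$\|\nu\|_G=\max_{g,g'\in G}|\nu(\{g>g'\})|.$$
Any two pdfs satisfy $2\|f-f'\|_G\le\|f-f'\|_1$, with equality if both lie in $G$. Let $V_n$ minimize $\|g-\mu_n\|_G$ over $g\in G$, with ties broken in a fixed order, and put $\Delta=\|p-\mu_n\|_G$. For every $g\in G$,
$$\|V_n-g\|_1=2\|V_n-g\|_G\le4\|g-\mu_n\|_G\le2\|g-p\|_1+4\Delta.$$
Consequently
$$\|p-V_n\|_1\le3\inf_{h\in\mathcal H^k_{d,b}}\|p-h\|_1+\frac{6D}{n}+4\Delta.$$

Let $t=\sqrt{D\log(4Dn)/n}+\sqrt{\log(3/\delta)/(2n)}$. Hoeffding's inequality (Appendix B) and a union bound give
$$P(\Delta>t)\le2(n+1)^{2D}e^{-2nt^2}\le2\delta/3<\delta.$$
Finally $6D/n+4t\le R$, because $D/n\le\sqrt{D/n}$ and $6/\sqrt{\log4}+4<7\sqrt2$. ∎

**Lemma 8.** *If $p\in\mathcal D_d$ has NL-spectrum $(w,L)$, then*
$$\inf_{h\in\mathcal H^k_{d,b}}\|p-h\|_1\le\frac{d}{\sqrt{12}\,b}\sum_{i\le k}w_iL_i+2\sum_{i>k}w_i.$$

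**Proof of Lemma 8.** Let $f\in\mathcal D_1$ be $L$-Lipschitz, and let $\bar f$ be the histogram of its bin averages. If $U$ is uniform on a bin with midpoint $c$, then
$$E|f(U)-Ef(U)|\le\sqrt{\operatorname{Var}f(U)}\le\sqrt{E(f(U)-f(c))^2}\le\frac{L}{\sqrt{12}\,b}.$$
Averaging over the bins gives $\|f-\bar f\|_1\le L/(\sqrt{12}\,b)$.

Terms of (1) with $w_i=0$ can be ignored. Every other component $p_i=\bigotimes_jp_{i,j}$ is at most $p/w_i$ a.e., so its marginals lie in $\mathcal D_1$. Put $\bar p_i=\bigotimes_j\bar p_{i,j}$ and
$$h=\sum_{i\le k}w_i\bar p_i+\sum_{i>k}w_i\bar p_1\in\mathcal H^k_{d,b}.$$
Then $p-h=\sum_{i\le k}w_i(p_i-\bar p_i)+\sum_{i>k}w_i(p_i-\bar p_1)$. Apply (6) to the first sum and $\|p_i-\bar p_1\|_1\le2$ to the second. ∎

**Proof of Theorem 4.** Insert Lemma 8 into Lemma 7 and use $3/\sqrt{12}=\sqrt3/2$. ∎

**Proof of Corollary 5.** Part (a) follows from $\sum_{i\le k}w_iL_i\le\tilde L_k$ and $\sum_{i>k}w_i\le W_k$.

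For (b), let $\gamma=3\alpha+\beta+1$ and use the estimator of Lemma 7 with $k=\lceil n^{1/\gamma}\rceil$ and $b=\lceil n^{(\alpha+\beta)/\gamma}\rceil$. Each of $k^\beta/b$, $k^{-\alpha}$ and $\sqrt{bk/n}$ is $O(n^{-\alpha/\gamma})$, so (a) gives the rate.

Since $R\to0$ for fixed $\delta$, consistency follows once the infimum in Lemma 7 tends to zero. Suppose first that $p\in\mathcal D_d$ is a.e. continuous, so that Theorem 2 supplies an NL-spectrum. For any fixed $k_0$, eventually $\mathcal H^{k_0}_{d,b}\subseteq\mathcal H^k_{d,b}$. As $b\to\infty$, Lemma 8 bounds the limit superior of the infimum by $2\sum_{i>k_0}w_i$, which is arbitrarily small. The a.e. continuous pdfs are $L^1$-dense in $\mathcal D_d$, so the triangle inequality gives the same conclusion for every $p\in\mathcal D_d$. ∎

## Appendix A. Notation

| Symbol | Meaning |
|---|---|
| $f_1\otimes\dots\otimes f_d$ | the separable function $x\mapsto\prod_jf_j(x_j)$ |
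| $\operatorname{Lip}(f)$ | least Lipschitz constant of $f$ |
| $v$, $v^-$ | a word over $\mathbb Z^d$, and that word without its last letter |
| $\varphi_v$, $m_v$ | the separable bump and the infimum defined in (2) |
| $\mathcal D_d$ | pdfs supported in $[0,1]^d$ |
| $\mathcal H^k_{d,b}$ | mixtures of $k$ products of $d$ histograms with $b$ bins |

## Appendix B. External Results

The proof of Theorem 2 uses only the existence of the smooth step $F$ and termwise integration of a non-negative series. Section 3.2 also uses the following inequality.

**Lemma 9 (Hoeffding, 1963).** *Let $\mu_n$ be the empirical measure of $n$ independent draws from a probability measure $\mu$. For every measurable set $A$ and every $t>0$,*
$$P\big(|\mu_n(A)-\mu(A)|>t\big)\le2e^{-2nt^2}.$$
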